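# ROBUST TRAINING AGAINST ADVERSARIALLY SELECTED SUBSETS AT THE COST OF ONE SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that must withstand an attack on any $b$ of its $n$ instances faces a min-max problem whose inner part can only be solved approximately. Existing methods for convex losses and (weakly) submodular subset objectives select a new subset after every gradient step. They therefore pay the *product* of the cost of subset selection, about $n$, and the cost of convex minimization, $\epsilon^{-2}$. We show that the *sum* suffices. For any fixed slack in the approximation factor, $\tilde O(n+\epsilon^{-2})$ oracle calls achieve the factor of the earlier methods, which is $1-1/e$ for monotone submodular objectives. We also consider a second cost measure, which charges for every instance processed under every model. There the complexity is $\tilde\Theta(n\min\{b^{1/3}\epsilon^{-2/3},\epsilon^{-1}\}+b\epsilon^{-2})$. We prove lower bounds that match both results up to logarithmic factors and hold for every constant approximation factor.

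## 1 INTRODUCTION

Adversarial training usually assumes that every instance will be attacked. The paper *Robust Training through Adversarially Selected Data Subsets* (henceforth [R]) instead trains against the worst subset of at most $b$ instances. It writes the loss as a weakly submodular function minus a modular function. Its algorithm, ROGET, alternates gradient steps with the stochastic distorted greedy method of Harshaw et al. (2019), extending the convex-submodular framework of Adibi et al. (2022).

This alternation is expensive. For convex losses, both papers run a complete subset selection $O(\epsilon^{-2})$ times, whereas minimizing the loss of a known subset needs only $O(\epsilon^{-2})$ oracle calls. Is a factor of $n$ the price of not knowing the attacked subset?

Faster methods are known when the inner maximum can be computed exactly (Carmon et al., 2021; Carmon & Hausler, 2022). They accelerate the minimization of the resulting convex function. The value found by a greedy algorithm need not be convex, or even continuous, in the model, so those analyses do not apply. Appendix A discusses related work further.

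### 1.1 OUR CONTRIBUTIONS

**Additive oracle complexity.** We obtain the approximation factor of ROGET with $\tilde O(n+\epsilon^{-2})$ oracle calls, for every budget $b$ (Theorem 4). The algorithm never runs a subset selection. It finds the instances that matter under the current model by testing groups of instances, at an average of polylogarithmically many calls per step.

**The number of passes over the data.** A call on a large group can be costly, so we also count the instances processed under each model. We show that about

$$P(b,\epsilon)=\min\{b^{1/3}\epsilon^{-2/3},\ \epsilon^{-1}\}$$

passes over the data suffice, in addition to the work of $\tilde O(\epsilon^{-2})$ gradient steps on $b$ instances (Theorem 5).

**Matching lower bounds.** Both rates are optimal up to logarithmic factors (Theorem 2). The table omits logarithms and the dependence on the constants $\gamma,\kappa,\delta$ of Section 2.

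| | Factor | Oracle calls | Instance evaluations |
|---|---|---|---|
| Adibi et al. (submodular) | $1-1/e$ | $nb\epsilon^{-2}$ | $n\epsilon^{-2}$ |
| ROGET | $\alpha-\delta$ | $n\epsilon^{-2}$ | $n\epsilon^{-2}$ |
| Our upper bounds | $\alpha-\delta$ | $n+\epsilon^{-2}$ (Algorithm 1) | $nP+b\epsilon^{-2}$ (Algorithm 2) |
| Our lower bounds | any constant | $n+\epsilon^{-2}$ (for $b\le cn$) | $nP+b\epsilon^{-2}$ |

## 2 PROBLEM FORMULATION

**Instances, models and the loss.** Let $D$ be a set of $n\ge2$ instances, and let $1\le b\le n$. A subset is *feasible* if it has at most $b$ elements. Models lie in a closed convex subset $\Theta$ of the Euclidean unit ball, with $0\in\Theta$. The training problem is

$$\mathrm{OPT}=\min_{\theta\in\Theta}\ \max_{|S|\le b}F(\theta,S),\qquad F(\theta,S)=G(\theta,S)-m(\theta,S).$$

We drop $\theta$ when it is fixed, and write $G(A\mid S)=G(S\cup A)-G(S)$.

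**Assumptions 1.**

1. **Convexity.** For feasible $S$, the function $F(\cdot,S)$ is convex and 1-Lipschitz, with values in $[0,1]$.
2. **Weak submodularity.** For every $\theta$, the function $G$ is nonnegative and monotone on $2^D$. For a known $\gamma\in(0,1]$, it satisfies $\sum_{e\in A}G(e\mid S)\ge\gamma G(A\mid S)$ for all $A,S$.
3. **Modular part.** We have $m(S)=\sum_{e\in S}m(e)$ with $m(e)\ge0$. For a known $\kappa\in(e^{-\gamma},1]$, we have $m\le(1-\kappa)G$ on feasible sets. Equivalently, $F\ge\kappa G$ there.

**Assumption 2** (used only in Theorem 5). For every $\theta$, $e$ and $S\subseteq S'$, we have $G(e\mid S)\ge\gamma G(e\mid S')$.

These are the structural properties behind the convex guarantee of [R, Theorem 5]. The constant $\kappa$ comes from its Lemma 8, and Assumption 2 is the inequality through which it derives weak submodularity. Put

$$\alpha=1-e^{-\gamma}/\kappa .$$

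ROGET achieves any fixed factor below $\alpha$. A monotone submodular objective has $\gamma=\kappa=1$ and $\alpha=1-1/e$.

**Definition 1.** *A model $\hat\theta\in\Theta$ is an $(r,\epsilon)$-solution if $r\cdot\max_{|S|\le b}F(\hat\theta,S)\le \mathrm{OPT}+\epsilon$.*

**Cost measures.** An *oracle call* at $(\theta,S)$ returns $G(\theta,S)$ and $m(\theta,S)$. If $S$ is feasible, it also returns a subgradient $\nabla F(\theta,S)$ of norm at most 1. As in the standard value oracle model, $S$ may be any subset of $D$.

The number of *instance evaluations* is the number of distinct pairs $(\theta,e)$ such that $e\in S$ for some call $(\theta,S)$. It counts how often an instance has to be processed under a model.

**Hardness analysis.** The following limits hold even with unbounded computation (see Appendix B for the proof).

**Theorem 2.** *For each $r\in(0,1]$ there is $c>0$ such that the following holds for $\epsilon\le c$. Suppose a randomized algorithm returns an $(r,\epsilon)$-solution with probability at least $2/3$ on every problem satisfying Assumptions 1 with $\gamma=\kappa=1$, in every dimension. Then, in the worst case,*

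1. *it makes at least $c\,(n/\log n+\epsilon^{-2})$ oracle calls, provided $b\le cn$;*
2. *it makes at least $c\,(nP(b,\epsilon)+b\epsilon^{-2})$ instance evaluations.*

## 3 PROPOSED APPROACH

Fix $\epsilon\in(0,1)$ and a slack $\delta\in(0,\alpha)$. Set

$$\xi=\delta/20,\qquad \Lambda=c_0\ln\frac{2n}{\gamma\kappa\delta\epsilon},$$

where $c_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$.

Each algorithm takes a target $V\ge\epsilon$ and either aborts or returns a model. It never aborts when $V\ge\mathrm{OPT}$. We run it with $V=\epsilon(1+\xi)^j$, for $j=0,1,\dots$, until it returns a model. This takes $O(\xi^{-1}\log(2/\epsilon))$ runs, and the last target satisfies

$$V\le(1+\xi)(\mathrm{OPT}+\epsilon).\tag{1}$$

Our theorems refer to this complete procedure.

### 3.1 SET FUNCTION THEORETIC CHARACTERIZATION OF $F$

We use the distortion of Harshaw et al. (2019). Add a dummy element $\bot$ that changes no set and has $m(\bot)=0$. Define

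$$\beta_i=(1-\gamma/b)^{b-i},\qquad \nu=\frac\gamma b\sum_{i=1}^b\beta_i=1-\beta_0,\qquad \rho_i=1-\frac{1-\gamma\beta_i}{\kappa},$$

$$\Delta_i(e\mid S)=\frac{\gamma\beta_i}{b}G(S)+\beta_iG(e\mid S)-m(e).$$

Here $\beta_b=1$. Note that $1-e^{-\gamma}\le\nu\le\gamma$ and $\frac1b\sum_{i=1}^b\rho_i\ge\alpha$.

**Lemma 3.** *Fix $\theta$.*

*(1) Let $S$ be any set, and let $O$ be a feasible set, padded with copies of $\bot$ to length $b$. Then*

$$G(O)\le G(S)+\frac1\gamma\sum_{e\in O}G(e\mid S),\qquad \rho_iF(O)\le\sum_{e\in O}\Delta_i(e\mid S),\qquad \alpha F(O)\le\nu G(O)-m(O).$$

*(2) For any $e_1,\dots,e_b\in D\cup\{\bot\}$, with $S_i=\{e_1,\dots,e_i\}$,*

$$\sum_{i=1}^b\beta_i\Big[\frac\gamma bG(S_{i-1})+G(e_i\mid S_{i-1})\Big]\le G(S_b),\qquad \sum_{i=1}^b\Delta_i(e_i\mid S_{i-1})\le F(S_b).$$

Part (1) bounds the loss of every subset by scores attached to single instances. Part (2) turns a sequence of high scores into a feasible subset of high loss.

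### 3.2 AN ALGORITHM WITH $\tilde O(n+\epsilon^{-2})$ ORACLE CALLS

**Development of the algorithm.** We keep multiplicative weights on the instances, and use them to draw a subset without any oracle call. Updating all the weights exactly would need $n$ marginal gains. Instead, we update each instance with probability proportional to its marginal gain.

The instances to update can be found cheaply. By monotonicity, a group with a small marginal gain contains no instance with a large one. By weak submodularity, few groups have large marginal gains when the sum of the individual gains is small.

---

**Procedure** SEARCH$(h,w)$, for a monotone set function $h\ge0$

1. Order $D$ uniformly at random, and draw $\zeta$ uniformly from $(0,1]$. Give position $j$ the threshold $w(j-1+\zeta)/n$.
2. Explore the binary tree of dyadic intervals of positions from its root. At an interval $A$, evaluate $h(A)$. Discard $A$ if $h(A)$ is below the threshold of its first position. Otherwise explore its children.
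3. Return the instances at the leaves that were reached and not discarded.

---

**Algorithm 1** (target $V$)

Set $\eta=\kappa\xi$, $w=2nV/(\kappa b)$ and $T=\lceil600\Lambda^2(n+\epsilon^{-2})/\eta^2\rceil$. Start with $\theta_1=0$ and unit weights on $D\cup\{\bot\}$. For $t=1,\dots,T$, do the following with all functions evaluated at $\theta_t$.

1. Let $p_t$ be the normalized weights. Draw $e_1,\dots,e_b$ independently from $\tilde p_t=(1-\eta)p_t+\eta\,\mathrm{Unif}(D)$.
2. Draw $I\in[b]$ with $\Pr[I=i]=\gamma\beta_i/(b\nu)$. Put $W_t=\{e_1,\dots,e_b\}$ and $C_t=\{e_1,\dots,e_{I-1}\}$. Draw a uniform $b$-subset $R_t$ of $D$.
3. Define $a_t(A)=(\nu/\gamma)G(A\mid C_t)$. Compute $X_t=\text{SEARCH}(a_t,w)$ and $Y_t=\text{SEARCH}(m,w)$.
4. Examine $W_t$, $R_t$, the sets $C_t\cup\{e\}$ with $e\in X_t$ and $a_t(e)>w$, and the sets $\{e\}$ with $e\in Y_t$ and $m(e)>w$. Let $S$ maximize $F$ among them, and put $z_t=(F(S)-V)_+$.
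5. Let $\theta_{t+1}$ be the projection of $\theta_t-z_t\nabla F(\theta_t,S)$ onto $\Theta$.
6. Call the round *quiet* if $z_t\le V$. In a quiet round, multiply the weight of each $e$ by $1+\eta(\mathbf 1[e\in X_t]-\mathbf 1[e\in Y_t])$.
7. Abort if $\sum_{s\le t}z_s^2>1$.

Return the average of $\theta_t$ over the quiet rounds.

---

**Approximation guarantees.** The proof of the following theorem is in Appendix C.2.

**Theorem 4.** *Under Assumptions 1, Algorithm 1 returns an $(\alpha-\delta,\epsilon)$-solution with probability at least $9/10$. Its expected number of oracle calls is*

$$\tilde O\Big(\frac{n+\epsilon^{-2}}{\gamma\kappa^3\delta^4}\Big).$$

### 3.3 AN ALGORITHM WITH THE OPTIMAL NUMBER OF INSTANCE EVALUATIONS

**Development of the algorithm.** SEARCH touches the whole dataset in every round, so the second cost measure needs a different method. We build subsets from samples, and pass over $D$ only when sampling fails. Reweighting ensures that each instance has a very large score, which we call a *spike*, in only $O(\Lambda)$ passes.

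A subset may nevertheless contain a spike in every pass, so averaging its losses over the passes is not enough. The analysis instead replaces the average model by a nearby random average. It then removes from the subset the few instances that spike in the selected passes.

Set

$$K=5\Lambda,\qquad M=\Big\lceil\frac K{\gamma\kappa\xi}\Big\rceil,\qquad N=\big\lceil P(bK,\xi\epsilon)\big\rceil,\qquad J=2NM,$$

$$U=\frac{(1+\xi)V}{\alpha-\xi},\qquad \tau_i=\frac{(\rho_i-\xi)U}{b},\qquad u=\frac{\xi^2U}{2bK}.$$

---

**Algorithm 2** (target $V$)

Maintain a convex region, initially $\Theta$, and let $\theta$ be its point of minimum norm. Maintain weights on $D$, initially 1, with normalization $p$. Repeat the following until $J$ passes have been made.

1. *Attempt.* Start with $S=\emptyset$. For each level $i=1,\dots,b$:
   - If $\Delta_i(\bot\mid S)\ge\tau_i$, add $\bot$.
   - Otherwise draw up to $J$ independent instances from $p$. Stop at the first $k$ for which the $k$-th draw $e$ has $\Delta_i(e\mid S)\ge\tau_i+ku$, and add that instance. If there is no such $k$, end the attempt as *stuck*.
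2. *Cut.* If all levels were completed, put $z=F(\theta,S)-V$. Intersect the region with $\{\theta':z+\langle\nabla F(\theta,S),\theta'-\theta\rangle\le0\}$. Abort if the region is empty.
3. *Pass.* If the attempt was stuck at level $i$, make the next pass $j$ and record $\theta_j=\theta$. For each $e\in D$, compute
$$x_j(e)=(\Delta_i(e\mid S)-\tau_i)_+,\qquad g_j(e)=\min\{1,\ x_j(e)/(Ju)\},$$
and multiply the weight of $e$ by $1+g_j(e)$.

Split $\theta_1,\dots,\theta_J$ into $2N$ consecutive blocks of length $M$. Keep the $N$ blocks of smallest diameter, and return the average of their entries.

---

**Approximation guarantees.** The proof of the following theorem is in Appendix C.3.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 2 returns an $(\alpha-\delta,\epsilon)$-solution with probability at least $9/10$. Its number of instance evaluations is*

$$\tilde O\Big(\frac{nP(b,\epsilon)}{\gamma\kappa\delta^3}+\frac{b}{\delta^4\epsilon^2}\Big).$$

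*It calls the oracle only on feasible sets. For fixed $\gamma,\kappa,\delta$, the number of calls is also $\tilde O(nP(b,\epsilon)+b\epsilon^{-2})$.*

## 4 CONCLUSION

In oracle calls, not knowing the attacked subset costs about one subset selection in total. In instance evaluations, the product $n\epsilon^{-2}$ is necessary when $b$ is proportional to $n$, and Theorems 2 and 5 give the optimal saving for every smaller budget.

The results concern convex losses and count accesses to the objective, not arithmetic. They are tight for fixed $\gamma,\kappa,\delta$. Our dependence on $1/\delta$ is polynomial, whereas that of ROGET is logarithmic. With the same slack, earlier methods can stop after about $(\delta\,\mathrm{OPT}+\epsilon)^{-2}$ steps. The gain therefore arises when the optimal loss is small relative to the Lipschitz constant times the radius of $\Theta$. The optimal dependence on $\delta$ remains open.

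# Appendix

## A RELATED WORK

**Min-max problems over subsets.** To our knowledge, Adibi et al. (2022) and [R] give the best earlier bounds for the problem studied here. Mualem et al. (2024) consider two discrete players. Farzin et al. (2026) minimize, rather than maximize, over the submodular variable.

**Exactly solvable inner problems.** For the maximum of $n$ convex losses, $\tilde\Theta(n\epsilon^{-2/3}+\epsilon^{-2})$ individual evaluations are necessary and sufficient, with no multiplicative loss (Carmon et al., 2021; Asi et al., 2021). This is the rate of Theorem 5 at $b=1$. Levy et al. (2020) and Carmon & Hausler (2022) treat the average of the largest losses and related objectives. In these works the inner maximization is tractable.

**Origins of the techniques.** Streeter & Golovin (2008) reduce submodular maximization to learning with experts. Averaging distorted gains over levels is in the spirit of Filmus & Ward (2014). Sampled multiplicative updates appear in Clarkson et al. (2012). SEARCH combines the random thresholds of Duffield et al. (2007) with binary splitting from group testing, and step 5 of Algorithm 1 is a Polyak-type step. The reweighting in Algorithm 2 descends from Clarkson (1995).

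Our lower bounds use hidden random directions (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016) and hidden chains (Carmon et al., 2021). Peng & Rubinstein (2025) used communication complexity to prove a near-linear lower bound for submodular maximization, and Appendix B.2 follows that approach.

## B PROOF OF THE HARDNESS RESULT: THEOREM 2

It suffices to prove each summand of the two bounds separately.

### B.1 THE TERMS THAT DEPEND ON $\epsilon$

Let $\Theta$ be the unit ball of $\mathbb R^d$. We use $m=0$ and modular objectives

$$F(\theta,S)=\frac1{3\sqrt b}\sum_{e\in S}h_e(\theta),\qquad h_e\ge0 .$$

An algorithm with $Q$ instance evaluations can be simulated by $Q$ queries $(\theta,e)$, each returning the value and the minimum-norm subgradient of $h_e$. We draw the problem at random, so we may fix the algorithm's coins.

Let $v_{j,t}$, for $j\in[k]$ and $t\in[L]$, be a uniformly random orthonormal family. Put

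$$x_{j,t}=\langle v_{j,t},\theta\rangle,\qquad a=(kL)^{-1/2},\qquad s=a/(4L).$$

In both constructions below, every $h_e$ vanishes at the unit vector $a\sum_{j,t}v_{j,t}$. Hence $\mathrm{OPT}=0$, and an $(r,\epsilon)$-solution has loss at most $\epsilon/r$.

**The ideal game.** Each construction has a rule by which a query may *disclose* one direction. In the ideal game, the query is then answered with all undisclosed directions replaced by zero.

Given the past, each undisclosed direction is uniform on the unit sphere of a subspace of dimension at least $d-kL$. Let $\mathcal E$ be the event that each query point, and the output, satisfies $|x_{j,t}|<s/2$ for all directions that were undisclosed when the point was chosen. By Chebyshev's inequality and a union bound,

$$\Pr[\mathcal E^c]\le\frac{4(Q+1)kL}{s^2(d-kL)}\le\frac1{10}$$

for large $d$. We check below that the ideal and real answers agree on $\mathcal E$.

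**The term $b\epsilon^{-2}$.** Take $k=b$ and $L=\lfloor(r/(13\epsilon))^2\rfloor$. For $j\in[b]$, let

$$h_j(\theta)=\max\Big\{0,\ \max_{t\le L}\,(a-x_{j,t}-ts)\Big\},$$

and let all other $h_e$ vanish. Sums of these functions are at most $ba+\sqrt b\le2\sqrt b$ and are $\sqrt b$-Lipschitz. So Assumptions 1 hold.

A query to $j$ discloses the first undisclosed $v_{j,t}$, if there is one. On $\mathcal E$, the term of index $t$ strictly exceeds every later term in both games. The answers therefore agree.

If $Q<bL/2$, at least $b/2$ indices $j$ retain an undisclosed direction. On $\mathcal E$, each of them has $h_j\ge a-s/2-Ls\ge a/2$ at the output. The loss is then at least $1/(12\sqrt L)>\epsilon/r$. Thus $Q=\Omega(b\epsilon^{-2})$.

The objective constructed for $b=1$ has one nonzero instance and is valid for every budget. Each oracle call evaluates that instance at most once. This proves the term $\epsilon^{-2}$ in part (1).

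**The term $nP(b,\epsilon)$.** Put $\epsilon'=18\epsilon/r\le1$, $L=\lfloor P(b,\epsilon')\rfloor$ and $k=\lceil b/L\rceil$. Then $b\le kL\le2\max\{b,L\}$. If $kL>n/2$, then $nL\le4b\epsilon^{-2}$ and the preceding bound suffices. So assume $kL\le n/2$.

Assign the $kL$ *links* $(j,t)$ to distinct, uniformly random instances. The instance holding $(j,t)$ has

$$h(\theta)=(x_{j,t-1}-x_{j,t}-s)_+,\qquad\text{where }x_{j,0}=a.$$

All other $h_e$ vanish. A sum of at most $b$ links is $2\sqrt b$-Lipschitz and is at most $ka+2\sqrt b\le3\sqrt b$. So Assumptions 1 hold.

Link $(j,t)$ is *open* if $v_{j,t}$ is the first undisclosed direction of chain $j$. A query to an open link discloses its direction. On $\mathcal E$, the later links of the chain vanish near the query point in both games, so the answers agree.

Call a link *lucky* if it is disclosed within $n/100$ queries of becoming open. Condition on the directions and on the positions of all other links. The position of this link is then uniform over at least $n/2$ instances. Until it is disclosed, the ideal game runs as though it were absent. It is therefore lucky with probability at most $1/50$.

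Suppose $Q\le nL/200$. The links of a chain are open during disjoint periods, so a fully disclosed chain has at least $L/2$ lucky links. By Markov's inequality, a given chain is fully disclosed with probability at most $1/25$. By Markov's inequality again, at least half of the chains are incomplete with probability at least $23/25$.

On $\mathcal E$, the links of an incomplete chain sum to at least $a-s/2-Ls\ge a/2$ at the output. So with probability above $4/5$, all $kL$ links sum to at least $ka/4$, and the $b$ largest sum to at least $ba/(4L)$. The loss is then at least

$$\frac{a\sqrt b}{12L}\ \ge\ \frac1{17}\min\{L^{-1},\ \sqrt b\,L^{-3/2}\}\ \ge\ \frac{\epsilon'}{17}\ >\ \frac\epsilon r .$$

Hence $Q=\Omega(nL)=\Omega(nP(b,\epsilon))$.

### B.2 THE TERM $n/\log n$

We use the following theorem of Bar-Yossef et al. (2004). Suppose $q$ players hold subsets of a universe of size $n'$. The subsets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Deciding which case holds, with error at most $1/3$, takes $\Omega(n'/q^2)$ bits of blackboard communication. For fixed $q$, the bound also holds with shared randomness, by Newman's theorem.

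Fix an integer $\lambda>64/r^2$, and assume $\epsilon\le1/\lambda$. Take $q=\lambda^2$ and $n'=n-b$. The players add $b$ artificial elements held by everyone, and map the $n$ elements to $D$ by a shared random bijection. Let $y(e)$ be the number of players holding $e$, and let $y(S)=\sum_{e\in S}y(e)$. Define the monotone submodular functions

$$f^+(S)=\min\{\lambda|S|+y(S),\ \lambda^2b\},\qquad f^-(S)=\min\{\lambda|S|+\min\{y(S),2\lambda b\},\ \lambda^2b\}.$$

On $\Theta=[0,1]$, put

$$F^\pm(\theta,S)=\theta\,\frac{f^\pm(S)}{\lambda^2b}+\frac{1-\theta}{\sqrt\lambda}.$$

Over feasible sets, $\max f^+=\lambda^2b$ and $\max f^-\le3\lambda b$. The two optimal values are therefore at most $\lambda^{-1/2}$ and $3/\lambda$.

An $(r,\epsilon)$-solution for $F^+$ has $r\hat\theta\le2/\sqrt\lambda$, so $\hat\theta<1/2$. One for $F^-$ has $r(1-\hat\theta)\le4/\sqrt\lambda$, so $\hat\theta>1/2$.

The two oracles differ only on sets with $|S|<\lambda b$ and $y(S)>2\lambda b$. Call these sets *revealing*. A correct algorithm, run on $F^+$, must query a revealing set with probability at least $1/3$.

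The players simulate this run. They answer each call by announcing their intersection sizes with $S$, using $O(\lambda^2\log n)$ bits. At the first revealing set they announce their intersections with it, using at most $\lambda^3b$ bits. They accept if this exposes a common element that is not artificial. In the disjoint case they never accept.

In the intersecting case, $b+1$ elements have $y(e)=\lambda^2$ and the rest have $y(e)\le1$. A revealing set thus contains more than $b/\lambda$ of the former. Given $y$ and the algorithm's coins, the original common element is uniform among these $b+1$ elements. The players therefore accept with probability at least $1/(6\lambda)$.

Repeating $12\lambda$ times reduces the error below $1/3$. An algorithm with $Q$ calls thus gives

$$O(\lambda^3Q\log n+\lambda^4b)\ge\Omega\big((n-b)/\lambda^4\big).$$

For $b\le cn$ with $c$ small enough, $Q=\Omega(n/\log n)$. ∎

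## C PROOFS OF THE TECHNICAL RESULTS IN SECTION 3

### C.1 PROOF OF LEMMA 3

Monotonicity and weak submodularity give the first inequality of part (1). It implies $\sum_{e\in O}\Delta_i(e\mid S)\ge\gamma\beta_iG(O)-m(O)$. For $c\in[0,1]$,

$$cG(O)-m(O)=F(O)-(1-c)G(O)\ge\Big(1-\frac{1-c}\kappa\Big)F(O).$$

Taking $c=\gamma\beta_i$ and $c=\nu$ gives the other two inequalities.

In part (2), the $i$-th summand of the first sum equals $\beta_iG(S_i)-\beta_{i-1}G(S_{i-1})$. The sum is therefore $G(S_b)-\beta_0G(\emptyset)\le G(S_b)$. The second inequality follows because $\sum_im(e_i)\ge m(S_b)$. ∎

### C.2 PROOF OF THEOREM 4

**Step 1: no abort when $V\ge\mathrm{OPT}$.** Let $\theta^*$ be optimal. Every examined set is feasible, so $z_t>0$ implies $\langle\nabla F(\theta_t,S),\theta_t-\theta^*\rangle\ge z_t$. Consequently

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-z_t^2,$$

and $\sum_tz_t^2\le1$.

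**Step 2: one round.** Now consider any target $V\ge\epsilon$. A subscript $t$ on $F,G,m$ means evaluation at $\theta_t$. Let $\mathbb E_t$ condition on the history before round $t$, and let $Q_t$ indicate that the round is quiet. Put

$$\mu_t=\mathbb E_tz_t,\qquad \Gamma_t=(V+\mu_t)/\kappa.$$

Then $\mathbb E_tF_t(W_t)\le V+\mu_t$. The expectations of $G_t$ and $m_t$, on either $W_t$ or $R_t$, are at most $\Gamma_t$.

By Lemma 6, SEARCH always finds the instances of value above $w$. Thus $z_t$ and $Q_t$ do not depend on its coins. If $a_t(e)>w$, then

$$F_t(C_t\cup\{e\})\ge\kappa G_t(e\mid C_t)\ge\kappa a_t(e)>2V.$$

Similarly, $m_t(e)>w$ implies $F_t(\{e\})>2V$. In a quiet round, therefore, all $a_t(e)$ and $m_t(e)$ are at most $w$. Given everything that precedes the searches,

$$\mathbb E\big[Q_tw\mathbf 1[e\in X_t]\big]=Q_ta_t(e),\qquad \mathbb E\big[Q_tw\mathbf 1[e\in Y_t]\big]=Q_tm_t(e).\tag{2}$$

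Define

$$A_t=Q_t\big[\nu G_t(C_t)+bw\,p_t(X_t)\big],\qquad B_t=Q_t\,bw\,p_t(Y_t).$$

In a quiet round, $G_t(C_t)\le G_t(W_t)\le2V/\kappa\le w$. So $A_t\in[0,2bw]$ and $B_t\in[0,bw]$.

Given $I$ and $C_t$, the element $e_I$ has law $\tilde p_t$. Lemma 3(2) and the law of $I$ give

$$\mathbb E_t\Big[\nu G_t(C_t)+b\sum_e\tilde p_t(e)a_t(e)\Big]\le\mathbb E_tG_t(W_t).\tag{3}$$

Since $p_t\le\tilde p_t/(1-\eta)$,

$$\mathbb E_tA_t\le\mathbb E_tG_t(W_t)/(1-\eta).\tag{4}$$

Let $q_t=1-\mathbb E_tQ_t$. Markov's inequality gives $q_tV\le\mu_t$, so $q_t\Gamma_t\le2\mu_t/\kappa$. Also,

$$\mathbb E_tm_t(W_t)\le b\sum_ep_t(e)m_t(e)+\eta\,\mathbb E_tm_t(R_t).$$

It follows that

$$\mathbb E_tB_t=(1-q_t)\,b\sum_ep_t(e)m_t(e)\ \ge\ \mathbb E_tm_t(W_t)-\eta\Gamma_t-2\mu_t/\kappa.\tag{5}$$

**Step 3: concentration.** Apply Lemma 7 with parameter $\eta$ to $A_t$, to $B_t$, and to the $2n$ sequences in (2), using for the latter the conditioning in (2). Apply it with parameter $1/2$ to $z_t$. All sequences are set to zero after an abort.

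By the choice of $\Lambda$, the conclusions hold in all runs with probability at least $9/10$. Assume this event, and consider the run that does not abort. It has $\sum_tz_t\le\sqrt T$, so

$$\sum_t\mu_t\le2\sqrt T+4\Lambda\le6\sqrt T\le\eta\epsilon T/4.\tag{6}$$

Using (4), (5) and $(1+\eta)/(1-\eta)\le1+3\eta$,

$$\begin{aligned}\sum_t(A_t-B_t)&\le\sum_t\Big[\mathbb E_tF_t(W_t)+5\eta\Gamma_t+\frac{2\mu_t}\kappa\Big]+\frac{3bw\Lambda}\eta\\&\le(1+5\xi)TV+\frac4\kappa\sum_t\mu_t+\frac{3bw\Lambda}\eta .\end{aligned}\tag{7}$$

**Step 4: all subsets at once.** Apply Lemma 8 to the gains $Q_t(\mathbf 1[e\in X_t]-\mathbf 1[e\in Y_t])$, and use the concentration of the sequences in (2). For every $e\in D\cup\{\bot\}$ this gives

$$\sum_tQ_t\big[(1-\eta)^2a_t(e)-(1+\eta)^2m_t(e)\big]\le\sum_tQ_tw\big[p_t(X_t)-p_t(Y_t)\big]+\frac{3w\Lambda}\eta .$$

Let $O$ be any feasible set, padded to length $b$. Sum the last inequality over $O$ and add $\sum_tQ_t\nu G_t(C_t)$ to both sides. By Lemma 3(1),

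$$\sum_tQ_t\big[(1-\eta)^2\nu G_t(O)-(1+\eta)^2m_t(O)\big]\le\sum_t(A_t-B_t)+\frac{3bw\Lambda}\eta .$$

The bracket on the left is at least

$$\nu G_t(O)-m_t(O)-5\eta G_t(O)\ge(\alpha-5\xi)F_t(O).$$

Moreover, $6bw\Lambda/\eta=12nV\Lambda/(\kappa\eta)\le\xi TV$. Together with (6) and (7), this yields

$$(\alpha-5\xi)\sum_tQ_tF_t(O)\le(1+7\xi)TV.$$

At most $V^{-2}\le\xi T$ rounds are not quiet. By convexity and (1), the output satisfies

$$(\alpha-5\xi)(1-\xi)F(\hat\theta,O)\le(1+7\xi)(1+\xi)(\mathrm{OPT}+\epsilon).$$

Hence $(\alpha-14\xi)F(\hat\theta,O)\le\mathrm{OPT}+\epsilon$ for every feasible $O$. Since $14\xi\le\delta$, the output is an $(\alpha-\delta,\epsilon)$-solution.

**Step 5: the number of calls.** Since $\tilde p_t(e)\ge\eta/n$ on $D$, inequality (3) gives $\mathbb E_t\sum_ea_t(e)\le n\Gamma_t/(\eta b)$. Also $m_t(D)=(n/b)\,\mathbb E_tm_t(R_t)\le n\Gamma_t/b$.

The sets examined in step 4 of the algorithm, other than $W_t$ and $R_t$, were already queried by SEARCH. By Lemma 6, the conditional expected cost of round $t$ is therefore

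$$O\Big(\frac{(1+\mu_t/V)\log^2n}{\gamma\eta}\Big).$$

In every run, including one that aborts, $\sum_tz_t\le\sqrt T+1\le TV$. A run thus costs $O(T\log^2n/(\gamma\eta))$ calls in expectation. Multiplying by the number of runs completes the proof. ∎

### C.3 PROOF OF THEOREM 5

**Step 1: cuts and cost.** If $V\ge\mathrm{OPT}$, an optimal model satisfies every cut, so the run does not abort.

The regions are nested. For an iterate $\theta$ and any later iterate $\theta'$, the optimality condition $\langle\theta,\theta'-\theta\rangle\ge0$ gives

$$\|\theta'-\theta\|^2\le\|\theta'\|^2-\|\theta\|^2.\tag{8}$$

A cut of depth $z$ that leaves the region nonempty moves the iterate by at least $z$. Such cuts therefore satisfy $\sum z^2\le1$.

Suppose a completed attempt used $k$ draws in total. Since $\sum_i\tau_i\ge(\alpha-\xi)U=(1+\xi)V$, Lemma 3(2) gives

$$z\ge\xi V+ku.$$

Apart from a possible aborting attempt, there are thus at most $(\xi V)^{-2}$ completed attempts. Their total number of draws is at most

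$$\frac1u\sum z\le\frac1{u\xi V}\le\frac{2bK}{\xi^3\epsilon^2}.$$

These attempts evaluate only drawn instances. A stuck attempt and its pass use a single model, so together they cost at most $n$ evaluations. The same is true of an aborting attempt. A run therefore costs at most $n(J+1)+2bK/(\xi^3\epsilon^2)$ evaluations. Multiplying by the number of runs gives the stated bound.

For oracle calls we must also count the draws in stuck attempts. There are at most $bJ^2$ per run, which is $\tilde O(b\epsilon^{-2})$ for fixed $\gamma,\kappa,\delta$. All queried sets are feasible.

**Step 2: each instance has few spikes.** Consider a level at which sampling begins, and define $x$ and $g$ as they would be defined in a pass at that level. The conditional probability of becoming stuck is

$$\prod_{k=1}^J\big(1-p(\{e:x(e)\ge ku\})\big)\le\exp\big(1-J\langle p,g\rangle\big),$$

because $\sum_{k\le J}\mathbf 1[x(e)\ge ku]\ge Jg(e)-1$.

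A run visits at most $b(J+(\xi\epsilon)^{-2}+1)$ levels. By a union bound over levels and runs, with probability at least $9/10$ every pass has $J\langle p,g\rangle\le\Lambda+1$. Assume this event, and consider the run that does not abort.

The final total weight is at most $n\exp(\Lambda+1)\le\exp(3\Lambda)$. The final weight of an instance $e$ is at least $2^{\sum_jg_j(e)}$. Hence

$$\sum_{j=1}^Jg_j(e)\le K\qquad\text{for every }e\in D.\tag{9}$$

Say that $e$ *spikes* in pass $j$ if $g_j(e)=1$. By (9), each instance spikes at most $K$ times.

**Step 3: what one pass certifies.** If an attempt is stuck at level $i$, then $\tau_i>\Delta_i(\bot\mid S)\ge0$, so $\rho_i>\xi$. For every feasible $A$, Lemma 3(1) gives

$$\rho_iF(\theta_j,A)\le b\tau_i+\sum_{e\in A}x_j(e).$$

If no member of $A$ spikes in pass $j$, it follows that

$$F(\theta_j,A)\le U+\frac{Ju}\xi\sum_{e\in A}g_j(e).\tag{10}$$

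**Step 4: a nearby model and a slightly smaller subset.** By (8), the squared diameters of the $2N$ blocks sum to at most 1. Each kept block therefore has squared diameter at most $1/N$.

Fix a feasible set $O$. *Mark* the kept blocks in which some member of $O$ spikes. At most $\min\{bK,N\}$ blocks are marked.

For the analysis only, select one pass independently and uniformly from each marked block. Represent a marked block by its selected model, and an unmarked kept block by its mean. Let $\theta'$ be the average of the $N$ representatives. Let $O'$ consist of the members of $O$ that spike in no selected pass. The expectations below refer to this selection.

First, $\mathbb E\theta'=\hat\theta$. By independence and the choice of $N$,

$$\mathbb E\|\theta'-\hat\theta\|^2\le\frac{\min\{bK,N\}}{N^3}\le(\xi\epsilon)^2.\tag{11}$$

Second, $\theta'$ is a convex combination of models from passes in which no member of $O'$ spikes. Each pass in a kept block has expected coefficient $2/J$. Convexity, (10), the inclusion $O'\subseteq O$ and (9) give

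$$\mathbb EF(\theta',O')\le U+\frac{2u}\xi\sum_{e\in O}\sum_jg_j(e)\le U+\frac{2ubK}\xi=(1+\xi)U.\tag{12}$$

Third, each member of $O$ is removed with probability at most $K/M\le\gamma\kappa\xi$. Fix an order on $O$, and let $O_{<e}$ be the predecessors of $e$. Restore the removed elements in this order. At the model $\hat\theta$, Assumption 2 gives

$$F(O)-F(O')\le G(O)-G(O')\le\frac1\gamma\sum_{e\in O\setminus O'}G(e\mid O_{<e}).$$

The right side has expectation at most $\kappa\xi G(O)\le\xi F(O)$. Thus

$$(1-\xi)F(\hat\theta,O)\le\mathbb EF(\hat\theta,O').\tag{13}$$

Combine (11)–(13) with Lipschitz continuity and $\epsilon\le U$:

$$(1-\xi)F(\hat\theta,O)\le(1+2\xi)U\le\frac{(1+2\xi)(1+\xi)^2}{\alpha-\xi}\,(\mathrm{OPT}+\epsilon),$$

where the last step uses (1). Therefore $(\alpha-6\xi)F(\hat\theta,O)\le\mathrm{OPT}+\epsilon$ for every feasible $O$. Since $6\xi\le\delta$, the proof is complete. ∎

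## D AUXILIARY LEMMAS

**Lemma 6.** *Let $h\ge0$ be monotone, with $\gamma h(A)\le\sum_{e\in A}h(e)$ for all $A$. Put $H=\sum_{e\in D}h(e)$. Then SEARCH$(h,w)$ returns each $e$ with probability $\min\{1,h(e)/w\}$, and always returns it if $h(e)\ge w$. Its expected number of evaluations of $h$ is*

$$O\Big(\log n+\frac{H\log^2n}{\gamma w}\Big).$$

*Proof.* Thresholds increase with position and $h$ is monotone. So no interval containing an instance that meets its own threshold is discarded, and exactly those instances are returned. The threshold of each instance is uniform on $(0,w]$, which gives the stated probability.

Consider the interval $A$ of positions in $(\ell2^k,(\ell+1)2^k]$, with $\ell\ge1$. Its first threshold exceeds $w\ell2^k/n$, while $\mathbb Eh(A)\le2^kH/(\gamma n)$. By Markov's inequality, it passes its test with probability at most $H/(\gamma w\ell)$.

Including $\ell=0$, the expected number of passing intervals at one depth is at most $1+H(1+\ln n)/(\gamma w)$. There are $O(\log n)$ depths, and every evaluated interval other than the root has a passing parent. ∎

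The next two lemmas are standard.

**Lemma 7.** *Let $Z_1,\dots,Z_T\in[0,B]$ be adapted to a filtration, with conditional means $\bar Z_t$, and let $0<\eta\le1$. With probability at least $1-2\exp(-\Lambda)$,*

$$(1-\eta)\sum_t\bar Z_t-\frac{B\Lambda}\eta\ \le\ \sum_tZ_t\ \le\ (1+\eta)\sum_t\bar Z_t+\frac{B\Lambda}\eta .$$

*Proof.* For $x\in[0,1]$ we have $\exp(\pm\eta x)\le1\pm\eta x+\eta^2x$. Hence, for either sign,

$$\exp\Big(\frac1B\sum_{s\le t}\big[\pm\eta(Z_s-\bar Z_s)-\eta^2\bar Z_s\big]\Big)$$

is a supermartingale. Apply Markov's inequality at time $T$. ∎

**Lemma 8** (Arora et al., 2012). *Start with $n+1$ unit weights. In round $t$, let $p_t$ be their normalization and multiply the weight of each $e$ by $1+\eta g_t(e)$, where $|g_t(e)|\le1$ and $0<\eta\le1/2$. Then, for every $e$,*

$$\sum_t\big(g_t(e)-\eta|g_t(e)|\big)\le\sum_t\langle p_t,g_t\rangle+\frac{\ln(n+1)}\eta .$$

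*Proof.* The final total weight is at most $(n+1)\exp(\eta\sum_t\langle p_t,g_t\rangle)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the final weight of $e$ is at least $\exp\big(\sum_t(\eta g_t(e)-\eta^2|g_t(e)|)\big)$. Compare logarithms. ∎
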